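\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bG}{{\bf G}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathcal W}

\title{Lagrangian Monte Carlo Can Lose the Square-Root Speedup of Riemannian Manifold HMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Manifold Hamiltonian Monte Carlo (RMHMC) relies on an implicit symplectic integrator. Lagrangian Monte Carlo discretizes the same dynamics in terms of velocity, which gives cheaper steps that are no longer symplectic. We show that this exchange can alter the complexity of sampling by a polynomial factor. Our target is a product of Neal's funnels, with the flat metric of its non-centered parameterization, condition number $\kappa$, and dimension $D$ at least a constant times $\log^2\kappa$. Up to logarithms, RMHMC moves from one sample to a nearly independent one in $D^{1/4}\kappa^{1/2}$ integration steps. Both Lagrangian integrators of Lan, Stathopoulos, Shahbaba and Girolami need $D^{1/4}\kappa^{3/4}$ steps, and that many suffice. The lower bound holds for bounded step sizes and for every reversible rule that selects a point from a trajectory started with a fresh velocity, including the No-U-Turn sampler. Neither higher order nor implicitness restores the square root: every reversible partitioned Runge--Kutta method in velocity variables needs $\kappa^{1/2+c}$ steps, where $c>0$ depends on the method. The comparison can also go the other way. On a banana-shaped posterior with $N$ observations, the two Lagrangian integrators need $O(1)$ and $O(N^{1/4})$ steps. There RMHMC, with step sizes at most 2, state-independent trajectory lengths and a polylogarithmic energy cutoff, needs $N^{1/2}$ steps up to logarithms.
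\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane87} samples from a density $\pi$ on $\mathbb R^D$ by attaching a Gaussian momentum $\bp$ to the parameter $\bth$ and simulating a Hamiltonian flow. In Riemannian Manifold HMC (RMHMC) \citep{girolami11}, the covariance of the momentum is a metric $\bG(\bth)$, and the Hamiltonian is
\begin{equation}\label{ham}
H(\bth,\bp)=\phi(\bth)+\tfrac12\bp^{\textsf T}\bG(\bth)^{-1}\bp,\qquad \phi=-\log\pi+\tfrac12\log\det\bG .
\end{equation}
Two scaling properties make such methods attractive. On product targets, the step size only has to decrease like $D^{-1/4}$ \citep{beskos13}. Moreover, if the widest direction of the target is $\sqrt\kappa$ times the narrowest, a long trajectory crosses it in time $\sqrt\kappa$, while a diffusion takes time $\kappa$ \citep{lu22}. For Gaussian targets, HMC achieves both, at a cost of $D^{1/4}\kappa^{1/2}$ steps up to logarithms \citep{apers24}.

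The symplectic integrator of RMHMC is implicit. \citet{lan12} rewrote the dynamics in terms of velocity and obtained a semi-explicit integrator, RMLMC, and an explicit one, e-RMLMC. Neither is symplectic, but a Jacobian factor in the acceptance probability keeps both samplers exact. This raises the question of whether symplecticity matters for the complexity of sampling, or whether any reversible integrator of the same order would do as well.

\citet{betancourt17} argued informally that the lack of symplecticity makes the Lagrangian method scale poorly with dimension. On the other hand, \citet{brofos22} showed that e-RMLMC has the same order of accuracy as the integrator of RMHMC. In numerical analysis, reversible integrators that are not symplectic are known to drift in energy on some problems \citep{faou04,hairer09}. A drift does not by itself make a sampler slow, since the sampler can adapt its trajectories and choose favorable points on them. We know of no earlier result that separates the two kinds of sampler.

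We prove such a separation on a product of funnel distributions \citep{neal03} with a flat metric. Up to logarithms, RMHMC needs at most $D^{1/4}\kappa^{1/2}$ steps. The best cost of a reversible sampler that uses either Lagrangian integrator, with bounded step sizes and full velocity refreshment, is $D^{1/4}\kappa^{3/4}$. The loss therefore appears in the condition number, and the two bounds have the same power of the dimension. We then show that on this target some polynomial loss is shared by all reversible integrators of Runge--Kutta type in velocity variables. Finally, we give a separation in the opposite direction on a thin ridge.

Section 2 reviews the integrators and defines the cost of a sampler. Section 3 presents the separation for RMLMC and e-RMLMC, and Section 4 extends it to general velocity integrators. Section 5 treats the banana-shaped distribution, and Section 6 discusses limitations. The proofs of the theorems are in the Appendix.

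\section{Riemannian Manifold and Lagrangian Monte Carlo}

Let $\eps$ be the step size and $h=\eps/2$. RMHMC uses the generalized leapfrog method,
\begin{equation}\label{glf}
\begin{aligned}
\bp_*&=\bp-h\nabla_\bth H(\bth,\bp_*),\\
\bth'&=\bth+h\,[\nabla_\bp H(\bth,\bp_*)+\nabla_\bp H(\bth',\bp_*)],\\
\bp'&=\bp_*-h\nabla_\bth H(\bth',\bp_*).
\end{aligned}
\end{equation}
We assume that implicit equations are solved exactly. In our upper bound for RMHMC they are contractions, so fixed-point iteration converges geometrically.

In terms of the velocity $\bv=\bG^{-1}\bp$, the dynamics of \eqref{ham} become
\begin{equation}\label{lag}
\dot\bth=\bv,\qquad \dot\bv=-\Gamma_\bth(\bv,\bv)-{\bf F}(\bth),\qquad {\bf F}=\bG^{-1}\nabla\phi,
\end{equation}
where $\Gamma_\bth$ is the symmetric bilinear map given by the Christoffel symbols. The integrators of \citet{lan12} are
\begin{equation}\label{lmc}
\begin{aligned}
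\bv_*&=\bv-h\,[\Gamma_\bth(\bv_1,\bv_*)+{\bf F}(\bth)],\\
\bth'&=\bth+\eps\bv_*,\\
\bv'&=\bv_*-h\,[\Gamma_{\bth'}(\bv_*,\bv_2)+{\bf F}(\bth')].
\end{aligned}
\end{equation}
RMLMC takes $\bv_1=\bv_2=\bv_*$, and e-RMLMC takes $\bv_1=\bv$ and $\bv_2=\bv'$.

We write $\bz=(\bth,\bv)$ for the state, $\mu$ for its stationary law $\pi(d\bth)\,\mathcal N(d\bv;{\bf 0},\bG(\bth)^{-1})$, and $R$ for the velocity flip. One integration step is denoted by $\Phi_\eps$. All three integrators have order two and are reversible, meaning that $R\Phi_\eps R\Phi_\eps$ is the identity. The usual Metropolis rule accepts the end point of $L$ steps with probability
\[
\min\Big\{1,\ \frac{\mu(\Phi_\eps^L\bz)}{\mu(\bz)}\,\big|\det\nabla\Phi_\eps^L(\bz)\big|\Big\}.
\]

Our lower bounds on the funnel allow a much wider choice of rules, described in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{One iteration of a trajectory sampler}\label{alg}
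\begin{algorithmic}
\STATE Draw a finite list of step sizes, independently of the current $\bth$
\STATE Draw $\bv\sim\mathcal N({\bf 0},\bG(\bth)^{-1})$ and set $\bz=(\bth,\bv)$
\STATE By any randomized rule depending on $\bz$, choose $\eps$ from the list and $n\in\mathbb Z$
\STATE Set $\bz'=\Phi_\eps^n\bz$ or $\bz'=R\Phi_\eps^n\bz$, as the rule prescribes
\STATE Return the position of $\bz'$
\end{algorithmic}
\end{algorithm}

\begin{dfn}[Trajectory sampler]
Algorithm \ref{alg} is a \emph{trajectory sampler} if, for each list, $\bz\sim\mu$ implies $\bz'\sim\mu$, and if the chain of positions is reversible with respect to $\pi$. An iteration is charged the number $S$ of integration steps it computes, with $S\ge\max\{1,|n|\}$.
\end{dfn}

This class contains the Metropolis rule with fixed or random $(\eps,L)$, multinomial selection, the No-U-Turn sampler \citep{hoffman14}, and delayed rejection with reduced step sizes \citep{modi24}.

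Each target below has standardized coordinates $Z(\bth)\sim\mathcal N({\bf 0},{\bf I}_D)$. We use them to measure the cost of a new sample.

\begin{dfn}[Work]
Start the chain at $\bth^{(0)}\sim\pi$. We call $\bth^{(k)}$ \emph{nearly independent} of $\bth^{(0)}$ if the chain can be coupled with a draw $\bth^*\sim\pi$, independent of $\bth^{(0)}$, such that
\[
\Prob\big(\|Z(\bth^{(k)})-Z(\bth^*)\|_2>1/10\big)\le1/10 .
\]
The \emph{work} of the sampler is $\W=k\,\E S$ for the smallest such $k$, and $\W=\infty$ if there is none.
\end{dfn}

The condition holds whenever the law of $(\bth^{(0)},\bth^{(k)})$ is within total variation distance $1/10$ of $\pi\otimes\pi$. Our lower bounds thus apply to total variation as well.

\section{The Cost of Moving from Momentum to Velocity}

Let $D=2J$. The target consists of $J$ independent blocks $(x,a)$, each of which is a funnel:
\begin{equation}\label{funnel}
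x\sim\mathcal N(0,\sigma^2),\qquad a\mid x\sim\mathcal N(0,e^{2x}).
\end{equation}
With $y=e^{-x}a$, we give each block the metric
\begin{equation}\label{metric}
dx^2+dy^2=dx^2+e^{-2x}(da-a\,dx)^2 .
\end{equation}
This is the metric that makes the centered parameterization equivalent to the non-centered one \citep{betancourt19}. Relative to it, the target is a Gaussian with condition number $\kappa=\sigma^2$. All integrators are applied in the given coordinates $(x,a)$.

Put $\tau=1/\sigma$, $X=\tau x$, $w=\dot x$, $v=\dot a$ and $u=\dot y$. Under $\mu$, the variables $X,w,y,u$ are independent standard normals, and $Z$ collects the pairs $(X,y)$. The exact flow rotates $(X,w)$ at rate $\tau$ and $(y,u)$ at rate 1. Differentiating $a=e^xy$ twice shows that \eqref{lag} reads
\begin{equation}\label{ode}
\dot x=w,\quad \dot w=-\tau^2x,\qquad\quad \dot a=v,\quad \dot v=2wv-(w^2+1+\tau^2x)\,a .
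\end{equation}
Throughout, $\Lambda=\log(D\kappa)$.

\begin{thm}\label{main}
Fix $\eps_{\max}>0$. There are constants $c,C>0$ such that the following hold for the model \eqref{funnel}--\eqref{metric} whenever $\kappa\ge C$ and $D\ge C\log^2\kappa$.
\begin{enumerate}
\item[(i)] Every trajectory sampler based on RMLMC or e-RMLMC, whose lists contain at most $\kappa$ step sizes from $(0,\eps_{\max}]$, has
\[
\W\ge c\,D^{1/4}\kappa^{3/4}\Lambda^{-2}.
\]
\item[(ii)] For each of these two integrators, some Metropolis sampler has $\W\le D^{1/4}\kappa^{3/4}\Lambda^C$.
\item[(iii)] For the generalized leapfrog method, some Metropolis sampler, which also rejects trajectories of very high energy, has $\W\le D^{1/4}\kappa^{1/2}\Lambda^C$.
\end{enumerate}
\end{thm}

The mechanism is easiest to see when $w$ is constant. As $x$ increases by $\Delta x=\eps w$, the exact flow multiplies areas in the $(a,v)$ plane by $e^{2\Delta x}$. RMLMC and e-RMLMC multiply them instead by
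\begin{equation}\label{dets}
\frac{1+\Delta x}{1-\Delta x}=e^{2\Delta x+\frac23\Delta x^3+\cdots}
\qquad\text{and}\qquad
\Big(\frac{1+\Delta x/2}{1-\Delta x/2}\Big)^2=e^{2\Delta x+\frac16\Delta x^3+\cdots}.
\end{equation}
The error has the sign of $\Delta x$, so it builds up to about $\eps^2\sigma$ during one crossing of the funnel. With $J$ independent blocks, the end of the trajectory is usable only if $\eps^2\sigma\sqrt J$ is of order one at most. A crossing then takes $\sigma/\eps\gtrsim J^{1/4}\sigma^{3/2}$ steps. Appendix \ref{lower} shows that no trajectory sampler gains more than a logarithmic factor over this. The generalized leapfrog method nearly conserves a modified Hamiltonian, so its energy error does not build up (Appendix \ref{upper}).

Retuning the relative mass of the two coordinates does not help. If \eqref{metric} is replaced by $dx^2+\omega^{-2}dy^2$, the term 1 in \eqref{ode} becomes $\omega^2$. For \eqref{lmc}, this changes neither the update of $(x,w)$ nor the area factor, and the proof of (i) uses nothing else. Hence (i) holds for every $\omega>0$, with $\kappa$ standing for $\sigma^2$.

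The linear growth of the error in this example is the fastest possible.

\begin{prop}\label{subadd}
For any target, any metric and any reversible integrator defined almost everywhere, the stationary rejection probability of the Metropolis rule with $L$ steps is at most $L$ times that with one step.
\end{prop}

\begin{proof}
The map $R\Phi_\eps^L$ is an involution and $R$ preserves $\mu$. The rejection probability is therefore $\|\mu-(\Phi_\eps^L)_*\mu\|_{TV}$. By the triangle inequality, this is at most $L\|\mu-(\Phi_\eps)_*\mu\|_{TV}$.
\end{proof}

Thus, on any target where a single step is rejected with probability $O(\eps^3\sqrt D)$, an acceptable trajectory of duration $\sqrt\kappa$ costs $O(D^{1/4}\kappa^{3/4})$ steps.

\section{General Velocity Integrators}

One might hope to repair the Lagrangian method by raising its order, or by returning to an implicit scheme while keeping the velocity. We now show that neither change recovers the square root.

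\begin{dfn}[Rational velocity integrator]\label{rvi}
A reversible integrator of order $m\ge1$ is a \emph{rational velocity integrator} if, on \eqref{ode}, it acts separately and identically on the blocks by
\[
\binom Xw\mapsto P(\eps\tau)\binom Xw,\qquad \binom av\mapsto K(\eps,\tau,X,w)\binom av .
\]
Here $P$ and $K$ are matrices of rational functions whose denominators equal 1 at $\eps=0$, and $K$ does not depend on $X$ when $\tau=0$. A bound $\eps_{\max}$ is \emph{admissible} if the denominators of $K$ do not vanish at $(\eps,0,0,0)$ for $0\le\eps\le\eps_{\max}$.
\end{dfn}

The class contains both integrators \eqref{lmc} and every consistent, reversible Runge--Kutta or partitioned Runge--Kutta method applied to \eqref{lag}, explicit or implicit. It also contains their reversible compositions (Appendix \ref{structure}). Every small enough $\eps_{\max}$ is admissible, and for \eqref{lmc} every $\eps_{\max}$ is.

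Define the area error at constant speed by
\begin{equation}\label{g0}
g_0(\eps,w)=\log\det K(\eps,0,0,w)-2\eps w .
\end{equation}
For $\eps>0$, this cannot vanish identically in $w$, because $e^{2\eps w}$ is not rational. Let $q+1$ be the lowest power of $\eps$ in the Taylor series of $g_0$. Then $m\le q<\infty$. The mismatch between rational functions and the exponential is a classical obstruction: \citet{feng95} used it to rule out volume-preserving Runge--Kutta methods, and \citet{chartier07} give related obstructions for cubic invariants. The following theorem turns it into a lower bound for sampling.

\begin{thm}\label{general}
Fix a rational velocity integrator of order $m$ and an admissible $\eps_{\max}$. There are $c,C>0$, depending only on these, such that the following hold for the model \eqref{funnel}--\eqref{metric} whenever $\kappa\ge C$ and $D\ge C\log^2\kappa$.
\begin{enumerate}
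\item[(i)] Every trajectory sampler based on this integrator, whose lists contain at most $\kappa$ step sizes from $(0,\eps_{\max}]$, has
\[
\W\ge c\,\kappa^{\frac12+\frac1{2q}}\Lambda^{-1}.
\]
If $q=m$, it also has $\W\ge c\,D^{\frac1{2m}}\kappa^{\frac12+\frac1{2m}}\Lambda^{-2}$.
\item[(ii)] Some Metropolis sampler based on this integrator has $\W\le D^{\frac1{2m}}\kappa^{\frac12+\frac1{2m}}\Lambda^C$.
\end{enumerate}
\end{thm}

By \eqref{dets}, both Lagrangian integrators have $q=m=2$. Parts (i) and (ii) of Theorem \ref{main} are therefore special cases.

For a Runge--Kutta method with stability function $\mathcal R$, the linear system for $(a,v)$ at $\tau=0$ has eigenvalues $w\pm i$, so $\det K=\mathcal R(\eps w+i\eps)\,\mathcal R(\eps w-i\eps)$. Hence $q$ is the order to which $\mathcal R$ approximates the exponential, which is at most twice the number of stages. Gauss methods have $q=m$, so the theorem determines their cost up to logarithms.

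Now take $D$ polylogarithmic in $\kappa$. By Theorems \ref{main}(iii) and \ref{general}(i), every rational velocity integrator, of any fixed order, is slower by a power of $\kappa$ than the second-order generalized leapfrog method.

\section{A Banana-Shaped Distribution}

The velocity formulation has a polynomial advantage of its own. Consider $N$ observations from $\mathcal N(\theta_1+\theta_2^2,1)$, with a flat prior on $\theta_1$ and a standard normal prior on $\theta_2$. Apart from the flat prior and the noise variance, this is the banana model used by \citet{lan12}. Let $\bG$ be the Fisher information plus the prior precision.

All three integrators commute with affine changes of the parameters. We may therefore assume that the sample mean is zero, and set
\[
x=\theta_2,\qquad a=\sqrt N\,\theta_1,\qquad b=2\sqrt N,\qquad y=a+\tfrac12bx^2 .
\]
Then $Z=(x,y)$ is standard normal and the metric is $dx^2+dy^2$. We normalize $H$ to have minimum zero.

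\begin{thm}\label{banana}
There are absolute constants $c,C>0$ such that the following hold for this model.
\begin{enumerate}
\item[(i)] With the Metropolis rule and suitable $(\eps,L)$, RMLMC has $\W\le C$ and e-RMLMC has $\W\le CN^{1/4}$.
\item[(ii)] Consider a trajectory sampler based on the generalized leapfrog method that draws $\eps\le2$ and the number $S$ of steps independently of the state. Suppose that it never moves from, through or to a point with $H>H_{\max}$, where $H_{\max}\ge2$. Then
\[
\W\ge \frac{c\,N^{1/2}}{H_{\max}^2\log(NH_{\max})}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{bananaproof}. On this model, RMLMC coincides with the ordinary leapfrog method in the coordinates $(x,y)$. The generalized leapfrog method instead divides each increment of $x$ by $1-N\eps^2p^2$, where $p$ is the momentum conjugate to $a$ at the half step. Raising $\eps$ above $N^{-1/2}$ then typically slows the motion along the ridge. The resulting order of the three bounds agrees with the ranking that \citet{lan12} observed in their banana experiment.

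\section{Conclusions and Discussion}

Momentum and velocity describe the same dynamics, but the samplers obtained by discretizing them can differ by polynomial factors in either direction. On the funnel, the Jacobian correction keeps Lagrangian Monte Carlo exact while the exponent of $\kappa$ rises from $1/2$ to $3/4$. No rational velocity integrator brings it back to $1/2$. On a thin ridge that short trajectories suffice to explore, the velocity integrators are the faster ones.

These are worst-case separations on specific targets. We chose flat metrics so that the exact flow is known and the whole loss can be attributed to the integrator. The lower bounds do not cover partial velocity refreshment, non-reversible chains, or step sizes that adapt within a trajectory. Theorem \ref{general} also leaves out exponential integrators and methods that use the values of $\bG$ to rescale the velocity. It would be useful to know whether one of these devices can combine the advantages of both formulations for general metrics.

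\newpage
\begin{center}
{\huge\bf Appendix: Derivations and Proofs}
\end{center}
\appendix

The letters $c$ and $C$ denote positive constants that depend only on the integrator and $\eps_{\max}$, and may change from line to line. In Appendices \ref{structure}--\ref{upper}, $\sigma$ is at least a large constant, and so is $\Lambda$.

\section{Velocity Integrators on the Funnel}\label{structure}

We first check that the examples of Section 4 satisfy Definition \ref{rvi}. In \eqref{ode}, the pair $(X,w)$ solves the closed linear system $\dot X=\tau w$, $\dot w=-\tau X$. For a partitioned Runge--Kutta method, its stage values solve a linear system whose matrix depends only on $\eps\tau$ and is the identity at $\eps=0$. Given these, the stage values of $(a,v)$ solve a second linear system. Its matrix is again the identity at $\eps=0$, and it is polynomial in $\eps$ and in the stage values of $\tau X$ and $w$. Cramer's rule gives the required form, which is preserved by composition.

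For \eqref{lmc}, the $x$-component of $\Gamma$ vanishes, so $(x,w)$ follows the ordinary leapfrog method $w\to w_*\to w'$. The $a$-component of $\Gamma((w,v),(\tilde w,\tilde v))$ is $w\tilde wa-w\tilde v-\tilde wv$. Each substep is therefore linear and triangular in $(a,v)$, and
\[
\det K=\frac{1+\eps w_*}{1-\eps w_*}\ \ \text{(RMLMC)},\qquad
\det K=\frac{1+hw_*}{1-hw}\cdot\frac{1+hw'}{1-hw_*}\ \ \text{(e-RMLMC)}.
\]
The entries of $K$ have no other denominators. Setting $\tau=0$ gives \eqref{dets}.

Now consider any rational velocity integrator. Write $\xi=(X,w)$ and $\zeta=(y,u)$. Since $\zeta=e^{-x}(a,v-wa)$, one step has the form $(\xi,\zeta)\mapsto(P\xi,M(\xi)\zeta)$, where
\begin{equation}\label{M}
M=e^{-\Delta x}\begin{pmatrix}1&0\\-w'&1\end{pmatrix}K\begin{pmatrix}1&0\\w&1\end{pmatrix},
\qquad
\Delta x=\frac{(P_{11}-1)X+P_{12}w}{\tau}.
\end{equation}
Define $g=\log|\det M|=\log|\det K|-2\Delta x$. For the exact flow, $M$ is a rotation and $g=0$.

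\begin{prop}\label{fourier}
There are $\rho\in(0,1]$ and $C_0\ge1$ such that the following hold for $0<\eps\le\eps_{\max}$.
\begin{enumerate}
\item[(i)] For some $\lambda\in[\frac12,2]$ and $0<\alpha\le2\eps/\sigma$, the matrix $P$ acts on $\xi=(\lambda r\sin\psi,\,r\cos\psi)$ by $\psi\mapsto\psi+\alpha$.
\item[(ii)] For $r\le\rho$, the Fourier coefficients of $g$ in $\psi$ satisfy $|\hat g_j(r)|\le C2^{-|j|}$.
\item[(iii)] If $\eps^{q-m}\ge C_0/\sigma$, then $|\hat g_1(r)|\ge c\,\eps^{q+1}$ on a set $I\subset[0,\rho]$ with $\int_Ir\,dr\ge c$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Reversibility gives $RPR=P^{-1}$, where $R={\rm diag}(1,-1)$. Hence $\det P=1$ by continuity, and $P_{11}=P_{22}$. With $t=\eps\tau$, consistency gives $P_{11}=1+O(t^2)$, $P_{12}=t+O(t^2)$ and $P_{21}=-t+O(t^2)$. Since $t$ is small,
\[
P=\begin{pmatrix}\cos\alpha&\lambda\sin\alpha\\-\lambda^{-1}\sin\alpha&\cos\alpha\end{pmatrix},\qquad \alpha=t+O(t^2),\quad\lambda=1+O(t).
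\]

(ii) The function $\Delta x$ extends holomorphically to $\tau=0$, where it equals $\eps w$. By admissibility, $\det M$ is holomorphic in $(\eps,\tau,X,w)$ near the segment $[0,\eps_{\max}]\times\{(0,0,0)\}$. Reversibility gives
\begin{equation}\label{revdet}
\det M(RP\xi)\,\det M(\xi)=1,
\end{equation}
and this identity persists at $\tau=0$. On the segment it says $(\det M)^2=1$, so $\det M=1$ there by continuity. Thus $g$ extends to a bounded holomorphic function on a fixed complex neighborhood of the segment. Choose $\rho$ so that this neighborhood allows $|X|,|w|\le4\rho$. For $r\le\rho$, the function $g$ is then holomorphic and bounded for $|{\rm Im}\,\psi|\le\log2$, which gives (ii).

(iii) At $\tau=0$, the function $g$ equals $g_0(\eps,w)$ from \eqref{g0}, and this is odd in $w$ by \eqref{revdet}. The method has order $m$, so $g/\eps^{m+1}$ is holomorphic. Therefore
\begin{equation}\label{gg0}
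|g-g_0|\le C\tau\eps^{m+1}\qquad(r\le\rho).
\end{equation}
For every $\eps\in[0,\eps_{\max}]$, the function $\eps^{-q-1}g_0(\eps,\cdot)$ is a nonzero odd power series. At $\eps=0$ this follows from the definition of $q$, and for $\eps>0$ from the rationality of $K$. Let $F(\eps,r)$ be the first Fourier coefficient of $\eps^{-q-1}g_0(\eps,r\cos\psi)$. Every odd power of $\cos\psi$ has a positive first coefficient, so $F(\eps,\cdot)$ is also a nonzero power series.

By compactness, $\int_0^\rho F(\eps,r)^2r\,dr\ge c$ uniformly in $\eps$. Since $F$ is bounded, $|F|\ge c$ on a set $I$ with $\int_Ir\,dr\ge c$. On this set, \eqref{gg0} gives $|\hat g_1|\ge c\,\eps^{q+1}-C\tau\eps^{m+1}$. The claim follows for large $C_0$.
\end{proof}

\section{Derivation of the Lower Bounds}\label{lower}

\subsection{From Jump Distance to Work}

Let $f$ be the first coordinate of $Z$, clipped to $[-1,1]$. On the funnel this coordinate is $X$ in the first block. Write $f_k=f(\bth^{(k)})$. For a stationary reversible chain, the spectral theorem and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$ give
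\[
\E(f_k-f_0)^2\le k\,\E(f_1-f_0)^2 .
\]
For two independent draws, the values of $f$ differ by at least $1/2$ with probability at least $2\,\Prob(\mathcal N(0,1)>1/4)^2>0.32$. If $\bth^{(k)}$ is nearly independent of $\bth^{(0)}$, then $|f_k-f_0|\ge0.4$ with probability at least $0.22$. Hence $\E(f_k-f_0)^2\ge1/30$, and
\begin{equation}\label{jump}
\W\ge\frac{\E S}{30\,\E(f_1-f_0)^2}.
\end{equation}

\subsection{Overlap with the Target}

Define the Hellinger affinity
\[
A(\eps,n)=\int\sqrt{\mu(\bz)\,\mu(\Phi_\eps^n\bz)\,|\det\nabla\Phi_\eps^n(\bz)|}\;d\bz .
\]
It does not depend on the coordinates used, and $A(\eps,-n)=A(\eps,n)$ by a change of variables.

\begin{prop}\label{select}
Given the list of step sizes, a stationary trajectory sampler chooses the pair $(\eps,n)$ with probability at most $\sqrt2\,A(\eps,n)$.
\end{prop}

\begin{proof}
Let $\nu$ be the sub-probability density of $\bz$ on the event that this pair is chosen. Clearly $\nu\le\mu$. On that event, $\Phi_\eps^n\bz$ equals $\bz'$ or $R\bz'$, and each of these has law $\mu$. The image of $\nu$ under $\Phi_\eps^n$ is thus at most $2\mu$. In other words, $\nu(\bz)\le2\mu(\Phi_\eps^n\bz)|\det\nabla\Phi_\eps^n(\bz)|$. Take the geometric mean of the two bounds and integrate.
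\end{proof}

Put $s_n=|\sin(n\alpha/2)|$, which measures how far $n$ steps move the wide coordinates.

\begin{prop}\label{overlap}
There is $C_1\ge1$ with the following property. Suppose that $B:=C_1\Lambda/\sqrt J\le1$. If
\begin{equation}\label{bad}
\eps^{q-m}\ge C_0/\sigma,\qquad |n|\le e^\Lambda,\qquad \eps^q\sigma s_n\ge B,
\end{equation}
then $A(\eps,n)\le e^{-4\Lambda}$.
\end{prop}

\begin{proof}
We may assume $n>0$. On one block, $n$ steps send $(\xi,\zeta)$ to $(P^n\xi,M_n(\xi)\zeta)$, with
\[
\ell_n(\xi):=\log|\det M_n(\xi)|=\sum_{k=0}^{n-1}g(P^k\xi).
\]
Let $\gamma$ be the standard normal density on $\mathbb R^2$, and let $t_1,t_2$ be the singular values of $M_n$. Then
\[
\int\sqrt{\gamma(\zeta)\gamma(M_n\zeta)\,t_1t_2}\;d\zeta
=\frac{2\sqrt{t_1t_2}}{\sqrt{(1+t_1^2)(1+t_2^2)}}
\le\frac{2\sqrt{t_1t_2}}{1+t_1t_2}=\frac1{\cosh(\ell_n/2)}.
\]
Multiply by $\sqrt{\gamma(\xi)\gamma(P^n\xi)}$ and integrate over $\xi$. By the Cauchy--Schwarz inequality and $\det P=1$, the affinity of one block is at most $(1-\E\tanh^2(\ell_n/2))^{1/2}$, where $\xi\sim\gamma$. Affinities multiply over blocks, so
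\begin{equation}\label{aff}
A(\eps,n)\le\exp\big\{-\tfrac J2\,\E\tanh^2(\ell_n/2)\big\}.
\end{equation}

Fix $r$ in the set $I$ of Proposition \ref{fourier}. The $j$th Fourier coefficient of $\ell_n$ in $\psi$ is $\hat g_j(r)\sum_{k=0}^{n-1}e^{ijk\alpha}$. For $j=1$, its modulus is
\[
|\hat g_1(r)|\,\frac{s_n}{\sin(\alpha/2)}\ge c_1\eps^q\sigma s_n\ge c_1B,
\]
where $c_1\in(0,1]$ does not depend on $C_1$. For every $j$, its modulus is at most $Ce^\Lambda2^{-|j|}$. Since $B\ge e^{-\Lambda}$, truncating the Fourier series at a degree $d\le C\Lambda$ leaves a uniform error of at most $c_1B/4$.

The truncation is a real trigonometric polynomial $Q$ with $\|Q\|_\infty\ge c_1B$. Bernstein's inequality $\|Q'\|_\infty\le d\|Q\|_\infty$ shows that $|Q|\ge c_1B/2$ on an arc of length $1/d$. On that arc, $|\ell_n|\ge c_1B/4$.

The density $\gamma$ is bounded below for $r\le\rho$, and $d\xi=\lambda r\,dr\,d\psi$. Integrating over $r\in I$ gives $\E\tanh^2(\ell_n/2)\ge cB^2/\Lambda$, with $c$ independent of $C_1$. By \eqref{aff}, $A(\eps,n)\le\exp(-cC_1^2\Lambda)$. It remains to choose $C_1$ large.
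\end{proof}

\subsection{Proof of Theorem \ref{general}(i)}

The assumption $D\ge C\log^2\kappa$ ensures that $B\le1$. Set
\[
\eps_*=(B/\sigma)^{1/q}\quad\text{if }q=m,\qquad\qquad \eps_*=(C_0/\sigma)^{1/q}\quad\text{if }q>m .
\]
In both cases $\eps_*/\sigma\ge1/(\sigma^2\sqrt J)\ge e^{-\Lambda}$.

Consider one stationary iteration, and set aside three events.
\begin{itemize}
\item The first block starts with $X^2+w^2>2\Lambda$. This has probability $e^{-\Lambda}$.
\item The rule chooses $|n|>e^\Lambda$. This has probability at most $e^{-\Lambda}\E S$.
\item The chosen pair satisfies \eqref{bad}. Each list gives at most $3e^{2\Lambda}$ such pairs. By Propositions \ref{select} and \ref{overlap}, this event has probability at most $5e^{-2\Lambda}$.
\end{itemize}

Outside these events, the first or the third condition in \eqref{bad} fails. If the first fails, then $q>m$ because $\sigma\ge C_0$, and $\eps\le(C_0/\sigma)^{1/(q-m)}\le\eps_*$. If the third fails, then $\eps s_n\le\eps s_n^{1/q}\le(B/\sigma)^{1/q}\le\eps_*$. In either case, $\eps s_n\le\eps_*$.

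By Proposition \ref{fourier}(i), $s_n\le|n|\eps/\sigma$ and $|f_1-f_0|\le2\lambda rs_n$. Outside the three events, we therefore have
\[
(f_1-f_0)^2\le C\Lambda s_n^2\le C\Lambda\,|n|\,\eps_*/\sigma .
\]
Since $|f|\le1$ and $\E S\ge1$, it follows that
\[
\E(f_1-f_0)^2\le C\big(\Lambda\eps_*/\sigma+e^{-\Lambda}\big)\E S\le C\Lambda(\eps_*/\sigma)\,\E S .
\]
By \eqref{jump}, $\W\ge c\,\sigma/(\Lambda\eps_*)$. Substituting $\eps_*$ and $\sigma=\sqrt\kappa$ gives both bounds. \qed

\section{Derivation of the Upper Bounds}\label{upper}

\subsection{From Accuracy to Work}

Given $\bar\eps\le1$, we use the following sampler. Choose the \emph{long} duration $t=\sigma\pi/2$ with probability $1/100$, and the \emph{short} duration $t=\pi/2$ otherwise. Take $L=\lceil t/\bar\eps\,\rceil$ steps of size $\eps=t/L$. Reject if, at one of the $L+1$ points, some block has energy
\[
H=\tfrac12(X^2+w^2+y^2+u^2)>4\Lambda .
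\]
Otherwise apply the Metropolis rule. The cutoff is unchanged when a trajectory is reversed, so this is a trajectory sampler. Its only purpose is to single out a solution of the implicit equations in \eqref{glf}. For velocity integrators it can be dropped without affecting the proof.

We say that the sampler is \emph{$\delta$-accurate} if the following hold for one block, in the coordinates $(X,w,y,u)$, whenever $n\le L$ and the points $z_0,\dots,z_{n-1}$ have energy at most $4\Lambda$:
\begin{enumerate}
\item[(a)] $|H(z_n)-H(z_0)|\le\delta$ and $\big|\log|\det\nabla\Phi_\eps^n(z_0)|\big|\le\delta$;
\item[(b)] $X(z_n)$ is within $\delta$ of its value under the exact flow;
\item[(c)] for the short duration, the same is true of $y(z_n)$.
\end{enumerate}

\begin{prop}\label{accurate}
If the sampler is $\delta$-accurate with $\delta\le c/\sqrt J$ for a small enough $c$, then $\W\le C\sigma/\bar\eps$.
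\end{prop}

\begin{proof}
We first bound the rejection probability, using the symmetry argument of \citet{beskos13}. Let $\mathcal G$ be the set of block states whose $L+1$ points all have energy at most $4\Lambda$. By (a) and induction, $\mathcal G$ contains $\{H\le2\Lambda\}$. Some block starts outside $\mathcal G$ with probability at most $J(1+2\Lambda)e^{-2\Lambda}\le(1+2\Lambda)e^{-\Lambda}$.

Let $V$ be minus the logarithm of the Metropolis ratio of one block, so that $|V|\le2\delta$ on $\mathcal G$. The involution $R\Phi_\eps^L$ preserves $\mathcal G$, changes the sign of $V$, and pulls $\mu$ back to $e^{-V}\mu$. Hence
\[
0\le\E[V1_{\mathcal G}]=\tfrac12\E[V(1-e^{-V})1_{\mathcal G}]\le4\delta^2 .
\]
The blocks are independent, so the sum of $V1_{\mathcal G}$ over all blocks has mean absolute value at most $4J\delta^2+2\sqrt J\delta$. For small $c$ and large $\Lambda$, each stationary iteration therefore starts with all blocks in $\mathcal G$, and is accepted, with probability at least $1-10^{-4}$.

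Run 500 iterations. With probability at least $1-0.05-0.99^{500}-0.01>0.9$, all of them behave in this way, at least one is long, and the last one is short.

The exact long flow replaces $X$ by the fresh velocity $w$, and the exact short flow replaces $y$ by the fresh velocity $u$. Define $X^*$ by starting from the fresh $w$ of the last long iteration and applying the exact short flows with the later fresh velocities. Let $y^*$ be the fresh $u$ of the last iteration. If the durations do not follow the required pattern, draw $(X^*,y^*)$ independently instead. In all cases these variables are independent standard normals, independent of $\bth^{(0)}$, and they define $\bth^*$.

On the event above, (b) and (c) give $|X-X^*|\le500\delta$ and $|y-y^*|\le\delta$ in every block. The total distance is at most $501\delta\sqrt J\le1/10$. Each iteration uses at most $C\sigma/\bar\eps$ steps, which proves the claim.
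\end{proof}

\subsection{Proof of Theorem \ref{general}(ii)}

Let $\|\xi\|^2\le8\Lambda$, and let $\eps$ be complex with $|\eps|\le\Lambda^{-C}$. For large $C$, the numerators and denominators of $P$ and $K$ are within $1/2$ of their values at $\eps=0$, and $|\Delta x|\le1$. By \eqref{M}, $M$ is then holomorphic in $\eps$ and bounded by a power of $\Lambda$.

The method has order $m$. By Cauchy's estimate, $P$ and $M$ differ from the exact rotations by at most $\eps^{m+1}\Lambda^C$. Products of at most $C\sigma/\eps$ such matrices differ from the exact rotations by at most $\sigma\eps^m\Lambda^C$, provided that this quantity is at most 1. After enlarging $C$, properties (a)--(c) hold with $\delta=\sigma\bar\eps^{\,m}\Lambda^C$. Choose $\bar\eps$ so that $\delta=c/\sqrt J$, and apply Proposition \ref{accurate}. \qed

\subsection{Proof of Theorem \ref{main}(iii)}

We use the following form of backward error analysis (\citealp{benettin94}; \citealp[Theorems IX.3.1, IX.7.5 and IX.7.6]{hlw06}).

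\begin{quote}
Let $\Phi_\eps(z)=z+\sum_{j\ge1}\eps^jd_j(z)$ be a second-order method for $\dot z=d_1(z)$. Suppose that the $d_j$ are holomorphic, with $\|d_j\|\le U^j$, on the complex ball of radius 2 about $z_0$. For $\eps\le c/U$, truncate the modified vector field at a suitable index depending only on $\eps U$, and call the result $\tilde d$. Then $\|\tilde d-d_1\|\le C\eps^2U^3$ on the ball of radius $1/2$, and the time-$\eps$ flow of $\tilde d$ from $z_0$ ends within $C\eps Ue^{-c/(\eps U)}$ of $\Phi_\eps(z_0)$. If the method is symplectic and the $d_j$ are defined on the whole phase space, then $\tilde d$ has a global Hamiltonian $\tilde H$.
\end{quote}

On one block, the Hamiltonian \eqref{ham} is, up to a constant,
\[
H=\tfrac12(p_x+ap_a)^2+\tfrac12e^{2x}p_a^2+\tfrac12e^{-2x}a^2+\tfrac12\tau^2x^2 .
\]
The variables $w=p_x+ap_a$ and $u=e^xp_a$ are the momenta conjugate to $x$ and $y$. Hence \eqref{glf} is also symplectic when expressed in the coordinates $(x,y,w,u)$.

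\paragraph{An exact identity.} The first half of \eqref{glf} is $\bp_*=\bp-h\nabla_\bth H$, $\bth_*=\bth+h\nabla_\bp H$, with both derivatives evaluated at $(\bth,\bp_*)$. It changes $w=p_x+ap_a$ by
\[
-h\,(\partial_xH+a\,\partial_aH-p_a\,\partial_{p_a}H)(\bth,\bp_*)=-h\tau^2x .
\]
The second half is the adjoint of the first. Altogether,
\begin{equation}\label{noether}
w'=w-h\tau^2(x+x').
\end{equation}

\paragraph{Uniform analyticity.} Let $\Omega=\{H\le4\Lambda\}$. Take a complex starting point within distance 2 of $\Omega$ in the coordinates $(x,w,y,u)$, and call its first coordinate $x_0$. The affine canonical map
\[
(x,a,p_x,p_a)\mapsto(x-x_0,\ e^{-x_0}a,\ p_x,\ e^{x_0}p_a)
\]
commutes with \eqref{glf}. It sends the starting point to $(0,y,w-yu,u)$, and it changes $H$ only by adding $\tau^2x_0x$ and a constant. Since $|\tau x_0|\le C\sqrt\Lambda$, the first and second derivatives of the new Hamiltonian are at most $\Lambda^C$ within unit distance of this point.

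Consequently, there is $U=\Lambda^C$ such that the implicit equations are contractions for all complex $|\eps|\le1/U$. Their solution is holomorphic, and each of $x,y,u$ changes by at most 1. By \eqref{noether}, $\sigma w$ also changes by at most 1. We use this solution as $\Phi_\eps$. The reversibility identity holds for it as a power series in $\eps$, and therefore exactly. Its Taylor coefficients are polynomials in $(x,w,y,u)$.

We now work in the rescaled variables $(x,\sigma w,y,u)$ with the maximum norm. A linear change of variables does not affect the modified equation. By Cauchy's estimate, $\|d_j\|\le U^j$ on the ball of radius 2 about each point of $\Omega$.

\paragraph{Energy error.} The $w$-component of $\tilde d-d_1$ is $-\partial_x(\tilde H-H)$. Because of the rescaling, the quoted result gives
\[
|\partial_x(\tilde H-H)|\le C\tau\eps^2U^3
\]
within distance $1/2$ of $\Omega$. The other three partial derivatives are at most $C\eps^2U^3$. This neighborhood of $\Omega$ is convex. Its width is at most $C\sigma\sqrt\Lambda$ in $x$ and at most $C\sqrt\Lambda$ in $w,y,u$. Thus $\tilde H-H$ varies over it by at most $\eps^2\Lambda^C$.

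The flow of $\tilde d$ conserves $\tilde H$, so a step from a point of $\Omega$ changes $\tilde H$ by at most $\Lambda^Ce^{-c/(\eps U)}$. This is at most $\eps^3/\sigma$ once $\eps$ is below a suitable negative power of $\Lambda$. Summing over at most $C\sigma/\eps$ steps gives $|H(z_n)-H(z_0)|\le\eps^2\Lambda^C$. The Jacobian equals 1, so (a) holds with $\delta=\bar\eps^{\,2}\Lambda^C$.

\paragraph{Position error.} By Cauchy's estimate, the local error in $(x,\sigma w,y,u)$ is at most $C\eps^3U^3$. In $(X,w)=\tau(x,\sigma w)$, it is therefore at most $C\tau\eps^3U^3$. The exact flow rotates $(X,w)$ and $(y,u)$ separately, so in each pair the global error is at most the sum of the local errors. This gives $C\eps^2U^3$ for $X$ over the long duration, and the same for $y$ over the short duration.

Thus (a)--(c) hold with $\delta=\bar\eps^{\,2}\Lambda^C$. Choosing $\bar\eps=J^{-1/4}\Lambda^{-C}$ with $C$ large, Proposition \ref{accurate} gives $\W\le D^{1/4}\kappa^{1/2}\Lambda^C$. \qed

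\section{Derivations for the Banana-Shaped Distribution}\label{bananaproof}

As before, let $w=\dot x$, $v=\dot a$ and $u=\dot y=v+bxw$. Under $\mu$, the variables $x,w,y,u$ are independent standard normals. The exact flow rotates $(x,w)$ and $(y,u)$ at rate 1.

\subsection{Proof of Theorem \ref{banana}(i)}

The Lagrangian equations are $\dot w=-x$ and $\dot v=-bw^2-(y-bx^2)$. In \eqref{lmc}, the pair $(x,w)$ follows the leapfrog method, with $w_*=w-hx$. The first update of $v$ is
\[
v_*=v-h\,(bw_1w_*+y-bx^2),
\]
where $w_1=w_*$ for RMLMC and $w_1=w$ for e-RMLMC. Also $(y'-y)/\eps=v_*+bxw_*+hbw_*^2$. Substituting $v_*$ gives the first equality below, and reversibility gives the second:
\[
\frac{y'-y}{\eps}=u-hy-\chi h^2b\,xw_*=u'+hy'-\chi h^2b\,x'w_* .
\]
Here $\chi=0$ for RMLMC and $\chi=1$ for e-RMLMC. For $\chi=0$, this is exactly the leapfrog method for $(y,u)$. For $\chi=1$, since $x'-x=\eps w_*$, one step differs from the leapfrog step by $O(\eps^3b)$ on bounded sets. In both cases the Jacobian equals 1, because the update of $(y,u)$ is a leapfrog step plus a function of $(x,w)$.

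Take $L\eps=\pi/2$, and fix a ball of $\mu$-probability $0.99$. From this ball, the end point is within $C\eps^2(1+\chi b)$ of the exact one, whose position is the fresh velocity $(w,u)$. If this error is a small enough constant, the proposal is accepted with probability at least $0.99$, and one iteration gives a nearly independent sample. This needs $L\le C\sqrt{1+\chi b}$ steps, and $b=2\sqrt N$. \qed

\subsection{Proof of Theorem \ref{banana}(ii)}

Here $u=p_a$, $w=p_x-bxp_a$ and $H=\frac12(x^2+w^2+y^2+u^2)$. The first line of \eqref{glf} gives $p_{a,*}=u-hy$. Set
\[
\beta=hb\,(u-hy),\qquad w_-=p_{x,*}-bx\,p_{a,*},\qquad w_+=p_{x,*}-bx'p_{a,*}.
\]
The first line also gives $w_-=w-hx+\beta w_-$. The second line gives $x'-x=h(w_-+w_+)$, and hence $w_+=w_--\beta(w_-+w_+)$. Thus $w_\mp=(w-hx)/(1\mp\beta)$, and
\begin{equation}\label{slow}
x'-x=\frac{\eps\,(w-hx)}{1-\beta^2}.
\end{equation}
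In particular, the step is uniquely defined almost everywhere. It is reversible and symplectic, so it preserves Lebesgue measure in $(x,w,y,u)$.

Let $\eta(\bz)=\min\{1,|x'-x|\}\,1\{H(\bz)\le H_{\max}\}$ and $\varrho=\sqrt{2H_{\max}}$. On the support of $\eta$, all four coordinates are at most $\varrho$ in absolute value. Since $h\le1$, we have $|w-hx|\le2\varrho$ and $|u-hy|\le2\varrho$. We claim that
\begin{equation}\label{flux}
\int\eta\,d\bz\le C\varrho^4\log(b\varrho)/b .
\end{equation}

If $\eps\le1/(2b\varrho)$, then $|\beta|\le1/2$, and \eqref{slow} gives $\eta\le C/b$. This proves \eqref{flux} in that case. Otherwise, integrate over $u$ first, using $d\beta=hb\,du$ and the elementary bound
\[
\int_{\mathbb R}\min\Big\{1,\frac t{|1-\beta^2|}\Big\}d\beta\le Ct\log(2+1/t),\qquad t>0 .
\]
With $t=2\eps\varrho\ge1/b$, the integral over $u$ is at most $C\varrho\log(2+b)/b$. The other three integrals contribute $(2\varrho)^3$, and \eqref{flux} follows.

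The sampler moves at most $S$ steps, all within $\{H\le H_{\max}\}$. Therefore
\[
(f_1-f_0)^2\le2|f_1-f_0|\le4\sum_{k=-S}^{S-1}\eta(\Phi_\eps^k\bz).
\]
The pair $(\eps,S)$ is independent of $\bz$, the density of $\mu$ is at most 1, and $\Phi_\eps$ preserves volume. By \eqref{flux},
\[
\E(f_1-f_0)^2\le C\,\E S\;\varrho^4\log(b\varrho)/b .
\]
Inserting this into \eqref{jump} completes the proof. \qed

\end{document}
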